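# Averaged prediction horizons are instance-optimal, up to constants, for linear quadratic control with a small modeling error and an inexact terminal cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nominal receding-horizon linear quadratic (LQ) controller is built from a model with error $\varepsilon_{\rm m}$ and a terminal matrix with error $\varepsilon_{\rm p}$. For each stabilizable system with positive-definite weights and noise covariance, we determine up to absolute constants the smallest performance gap that can be guaranteed from these two objects. The errors are measured relative to the optimal value function, $\varepsilon_{\rm p}\ge\varepsilon_{\rm m}$, and $\varepsilon_{\rm m}$ is below an explicit threshold. This gap is attained by the nominal controller whose cost is averaged over the prediction horizon, with geometric weights of mean $\varepsilon_{\rm p}/\varepsilon_{\rm m}$. In a two-point minimax sense, no static or dynamic linear time-invariant controller improves on it by more than an absolute constant. Averaging is necessary: on systems with two states, every single horizon, finite or infinite, can lose a factor of order $(\varepsilon_{\rm p}/\varepsilon_{\rm m})^2$. A weaker form of optimality holds for discounted nonlinear stochastic systems with input constraints and uncertain stage costs, under Lipschitz and quadratic growth conditions.

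**Index Terms:** Receding horizon control, model predictive control, minimax optimality, learning-based control.

## I. Introduction

Receding-horizon control (RHC) predicts the near future with a model and summarizes the remaining future by a terminal cost. At state $x_t$, a nominal controller with horizon $N$ minimizes

$$
C_N=\sum_{k=0}^{N-1}l(x_{k|t},u_{k|t})+\widehat V(x_{N|t}),\qquad x_{k+1|t}=\widehat f(x_{k|t},u_{k|t}),\quad x_{0|t}=x_t, \tag{1}
$$

and applies $u_{0|t}$. In learning-based control, the model $\widehat f$ has an error $\varepsilon_{\rm m}$, and $\widehat V$ differs from the optimal value function by an error $\varepsilon_{\rm p}$. The horizon decides how much each of them is trusted.

Shi, Tsiamis, and De Schutter [1] studied this choice in the LQ setting. Their upper bound on the performance gap is smallest at $N=1$ or as $N\to\infty$. They also observed in simulations that other horizons can be better, and left the explanation open. Behind this lies a more basic question. For a given system, how well can *any* controller perform when it is designed from an inexact model and an inexact value function, and does tuning $N$ reach that level?

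We answer this question up to absolute constants, for small modeling errors and $\varepsilon_{\rm p}\ge\varepsilon_{\rm m}$. Tuning $N$ is not enough. The optimal level is reached by minimizing an average of $C_1,C_2,\dots$ with mean horizon $\varepsilon_{\rm p}/\varepsilon_{\rm m}$.

*Related work:* Suboptimality of RHC with an exact model is treated in [2]. Upper bounds under model mismatch have been obtained for nonlinear systems in [3], and uniformly in the horizon in [4]. Worst-case properties of finite-horizon LQ control over classes of known systems are computed in [5]. For the infinite horizon, quadratic perturbation bounds appear in [6], [7], and instance-dependent statistical limits in [8], [9]. There, no separate value estimate is available. None of these works gives a lower bound for arbitrary controllers that receive both a model and a value estimate.

Geometric averaging of horizons is not new. It underlies TD($\lambda$) [10], the multi-step greedy policies of [11], and heuristic-guided reinforcement learning [12]. Uniform averaging corresponds to an anchored value iteration, cf. [13]. The closest work is by Bhardwaj, Choudhury, and Boots [14], who proposed geometric averaging in order to balance model and value errors in RHC. They proved an upper bound for a single horizon, as did [15], and supported averaging by experiments. To our knowledge, the optimality of averaging, the choice of its parameter, and its separation from all single horizons are new.

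The proofs borrow several ideas. The linearized averaged Riccati equation is a Lavrentiev regularization, and our stopping rule is a discrepancy principle [16]. The near-optimality of estimates that fit all the data is a theme of optimal recovery [17]. The two-point benchmark follows [18], [19]. Lemma 2 is a variant of the fake algebraic Riccati equation [20], in which the dynamics are changed instead of the state weight. Section V uses the reflection argument for minmax regret from [21].

*Contribution:* Items 1–3 concern the LQ setting of Section II, including the small-error Assumption 1.

1. We define an explicit, system-dependent quantity $\Phi$. The averaged controller has gap at most $72\Phi$ (Theorem 1). For smaller errors, a controller with a finite horizon has gap at most $722\Phi$ (Proposition 1).
2. Every system has a neighbor, consistent with the same data, such that each linear time-invariant controller has gap at least $\Phi/5000$ on one of the two (Theorem 2). The constants do not depend on the dimensions or the stability margin, and controllability is not needed.
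3. Every single horizon can be worse by a factor of order $(\varepsilon_{\rm p}/\varepsilon_{\rm m})^2$, even if it is chosen with knowledge of the true system. On other systems, an intermediate horizon beats both $N=1$ and $N=\infty$ by a factor of that order (Theorem 3).
4. For a class of constrained nonlinear systems with uncertain stage costs and small modeling error, the same rule is within a factor $2$ of the minimax gap at enlarged error levels (Theorem 4).
5. In the LQ setting, the mean horizon can be chosen without knowing $\varepsilon_{\rm p}$, provided $\varepsilon_{\rm p}\le1/100$. With Gaussian noise, the lower bound extends to adaptive controllers on an explicit range of time windows (Section VI).

*Outline:* Section II formulates the problem. Sections III and IV give the upper and lower bounds. Section V treats nonlinear systems, and Section VI treats learning-based control. The proofs are in the Appendix.

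*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_{\rm F}$ is the Frobenius norm, and $\|x\|_P^2=x^\top Px$. The set of symmetric $n\times n$ matrices is $\mathbb S^n$.

## II. Preliminaries and problem formulation

### A. Preliminaries

Consider the stabilizable system

$$
x_{t+1}=A_\star x_t+B_\star u_t+w_t, \tag{2}
$$

where $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, and $w_t$ is i.i.d. with zero mean and covariance $W_\star\succ0$. The stage cost is $l(x,u)=\|x\|_Q^2+\|u\|_R^2$ with $Q,R\succ0$. For a model $(\hat A,\hat B)$ and $Z\succeq0$, let

$$
\hat{\mathcal K}(Z)=(R+\hat B^\top Z\hat B)^{-1}\hat B^\top Z\hat A,\qquad
\hat{\mathcal R}(Z)=Q+\hat A^\top Z\big(\hat A-\hat B\hat{\mathcal K}(Z)\big).
$$

Let $P_\star\succ0$ solve the discrete algebraic Riccati equation (DARE) of (2), let $u=-K_\star x$ be the LQ regulator (LQR), and put $H_\star=R+B_\star^\top P_\star B_\star$. Then

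$$
q(x,u)\triangleq l(x,u)+\|A_\star x+B_\star u\|_{P_\star}^2=\|x\|_{P_\star}^2+\|u+K_\star x\|_{H_\star}^2. \tag{3}
$$

Let $\beta\in(0,1]$ be the largest number with $Q\succeq\beta P_\star$, and let $\kappa$ be the condition number of $W\triangleq P_\star^{1/2}W_\star P_\star^{1/2}$.

A *linear controller* is a causal, finite-dimensional, linear time-invariant state feedback, static or dynamic. Its *gap* $g$ is its expected average cost on (2) minus the optimal average cost $J_\star$. We set $g=\infty$ if the closed loop is not internally stable, and write $g(K)$ for the gap of $u=-Kx$.

In (1), take $\widehat f(x,u)=\hat Ax+\hat Bu$ and $\widehat V(x)=\|x\|_P^2$. Horizon $N$ gives the gain $K_N=\hat{\mathcal K}(\hat{\mathcal R}^{(N-1)}(P))$, and $K_\infty$ is the LQR gain of the model. Given a probability vector $\mu=(\mu_1,\mu_2,\dots)$, the *averaged controller* minimizes

$$
\sum_{N\ge1}\mu_NC_N \tag{4}
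$$

over one input sequence and applies its first input. For the geometric weights $\mu_N=(1-\lambda)\lambda^{N-1}$, whose mean is $1/(1-\lambda)$, dynamic programming gives the gain $\hat{\mathcal K}(Z)$, where $Z\succeq0$ solves

$$
Z=(1-\lambda)P+\lambda\hat{\mathcal R}(Z). \tag{5}
$$

For $\lambda>0$, this is the DARE of $(\sqrt\lambda\hat A,\sqrt\lambda\hat B)$ with weights $(1-\lambda)P+\lambda Q$ and $\lambda R$. The controller therefore requires one DARE solve.

### B. Problem formulation

A horizon does not depend on the choice of coordinates, so we measure the errors in a coordinate-free way. Let $\|Z\|_\star=\|P_\star^{-1/2}ZP_\star^{-1/2}\|$, and fix any function $\nu$ with

$$
\|A_\star x+B_\star u\|_{P_\star}\le\nu(x,u)\le2\sqrt{q(x,u)}. \tag{6}
$$

The set $\mathcal S=\mathcal S(\varepsilon_{\rm m},\varepsilon_{\rm p})$ of admissible data consists of the triples $(\hat A,\hat B,P)$ with $P\succeq0$ such that

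$$
\|(\hat A-A_\star)x+(\hat B-B_\star)u\|_{P_\star}\le\varepsilon_{\rm m}\nu(x,u)\quad\forall x,u,\qquad \|P-P_\star\|_\star\le\varepsilon_{\rm p}. \tag{7}
$$

The smallest $\nu$ in (6) describes a relative error in the predicted state, and $\nu=\sqrt q$ describes an unstructured error. The choice $P=0$ is covered by $\varepsilon_{\rm p}=1$. Throughout, $0<\varepsilon_{\rm m}\le\varepsilon_{\rm p}$, and

$$
h=\frac{\varepsilon_{\rm p}}{\varepsilon_{\rm m}},\qquad\lambda=1-\frac1h,\qquad\tau=\min\{h,1/\beta\}. \tag{8}
$$

**Assumption 1.** (a) $\tau\varepsilon_{\rm m}\le10^{-3}\sqrt\beta$. (b) $\varepsilon_{\rm m}\sqrt\kappa\le10^{-3}\beta$.

If $Q\succeq I$ and $W_\star=\sigma_w^2I$, as in [1], both parts hold for every $\varepsilon_{\rm p}$ once $\varepsilon_{\rm m}\le10^{-3}\|P_\star\|^{-3/2}$.

**Problem 1.** For each system, determine up to absolute constants the gap that can be guaranteed from data in $\mathcal S$, and find one design rule that attains it for all systems.

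The answer is expressed in the normalized coordinates $\xi=P_\star^{1/2}x$ and $v=H_\star^{1/2}(u+K_\star x)$. In them, the noise has covariance $W$ and the dynamics matrix is $F=[L\ \ B]$, where

$$
L=P_\star^{1/2}(A_\star-B_\star K_\star)P_\star^{-1/2},\qquad B=P_\star^{1/2}B_\star H_\star^{-1/2}.
$$

Write $z=(\xi,v)$, and regard $\nu$ as a function of $z$. The admissible models are $F+\varepsilon_{\rm m}\Delta$ with $\Delta=[\Delta_1\ \ \Delta_2]$ in

$$
\mathcal D=\{\Delta:\|\Delta z\|\le\nu(z)\text{ for all }z\}.
$$

Let $\Sigma=L\Sigma L^\top+W$ and $\|M\|_\Sigma=\|M\Sigma^{1/2}\|_{\rm F}$. Define

$$
\mathcal LM=L^\top ML,\qquad\mathcal T(M)=B^\top\Big(\sum_{k\ge0}\lambda^k\mathcal L^kM\Big)L,
$$

$$
s=\max_{M\in\mathbb S^n,\ \|M\|\le1}\|\mathcal T(M)\|_\Sigma,\qquad
a=\max_{\Delta\in\mathcal D}\|\Delta_2^\top L+B^\top\Delta_1\|_\Sigma,\qquad
b=\max_{\Delta\in\mathcal D}\|\Delta_2^\top\Delta_1\|_\Sigma,
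$$

and

$$
\Phi=\big(\varepsilon_{\rm m}s+\varepsilon_{\rm m}a+\varepsilon_{\rm m}^2b\big)^2. \tag{9}
$$

The terms $a$ and $b$ account for the first prediction step, and $s$ for the propagation of errors. The terminal error enters only through $\lambda$. Thus a value estimate of accuracy $\varepsilon_{\rm p}$ discounts the propagation of the modeling error by $1-\varepsilon_{\rm m}/\varepsilon_{\rm p}$ per step.

**Remark 1.** In [1], the errors are bounded in spectral norm, say by $e_{\rm m}$ and $e_{\rm p}$. Let the quadratic form $q$ have smallest eigenvalue $q_0$ and condition number $\chi$. Take $\nu=\sqrt q$, $\varepsilon_{\rm m}=\sqrt{2\chi}\,e_{\rm m}$, and $\varepsilon_{\rm p}=e_{\rm p}/q_0$. Since $q_0I\preceq P_\star\preceq\chi q_0I$, the data set of [1] lies between $\mathcal S(\varepsilon_{\rm m}/(2\chi),\varepsilon_{\rm p}/(2\chi))$ and $\mathcal S(\varepsilon_{\rm m},\varepsilon_{\rm p})$. When our assumptions hold, the upper bounds therefore carry over, and Theorem 2 loses at most a factor $(2\chi)^4$. In Theorem 3, the two error models coincide.

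## III. Suboptimality analysis with an averaged horizon

### A. Preparatory performance analysis

The analysis in [1] bounds the gap of $\hat{\mathcal K}(Z)$ through the distance from $Z$ to $P_\star$. An instance-wise bound also has to use how nearly $Z$ solves the Riccati equation of the model.

**Lemma 1.** Let Assumption 1(a) hold, and let the model satisfy (7). Suppose that, for some $k\ge0$,

$$
\|Z-P_\star\|_\star\le\frac{\sqrt\beta}{11},\qquad\|Z-(1-\lambda)P_\star-\lambda\hat{\mathcal R}(Z)\|_\star\le k\varepsilon_{\rm m}. \tag{10}
$$

Then $\hat{\mathcal K}(Z)$ stabilizes (2), and $g(\hat{\mathcal K}(Z))\le2(k+5)^2\Phi$.

The main step is to bound the quadratic term of the Riccati map by a small multiple of the gain error itself, in the norm $\|\cdot\|_\Sigma$. An additive remainder would not suffice, because $\Phi$ can be very small for a particular system.

### B. Performance upper bounds

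For a solution of (5), the second expression in (10) equals $\|P-P_\star\|_\star/h\le\varepsilon_{\rm m}$. This gives the first main result.

**Theorem 1.** Let Assumption 1(a) hold. For every triple in $\mathcal S$, equation (5) with $\lambda=1-\varepsilon_{\rm m}/\varepsilon_{\rm p}$ has a unique solution $Z\succeq0$. The gain $K_{\rm av}=\hat{\mathcal K}(Z)$ stabilizes (2), and

$$
g(K_{\rm av})\le72\,\Phi.
$$

For smaller errors, $h$ prediction steps suffice. Let $\omega_\mu$ be the norm of $\sum_N\mu_N(\mathcal L^{N-1}-\mathcal L^N)$ as an operator on $(\mathbb S^n,\|\cdot\|)$.

**Proposition 1.** Let $h$ be an integer, let $\mu$ be supported on $\{1,\dots,h\}$, and let $\varepsilon_{\rm p}\le10^{-3}\min\{\sqrt\beta,h^{-2}\}$. For every triple in $\mathcal S$, the controller (4) has gap at most $2(h\omega_\mu+17)^2\Phi$. In particular:

(a) uniform weights on $\{1,\dots,h\}$ give a gap of at most $722\Phi$;

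(b) if $L$ is symmetric and positive semidefinite, then $g(K_h)\le722\Phi$;

(c) $g(K_N)\le722h^2\Phi$ for all $N\le h$.

**Remark 2.** The rule of [1] is recovered at the two ends of the range of $h$. For bounded $h$, part (c) shows that $N=1$ attains $\Phi$ up to a constant. For $h\ge1/\beta$, Assumption 1(a) gives $g(K_\infty)\le200\Phi$; see the proof of Theorem 1. Theorem 3 shows that the rule can fail in between.

## IV. Performance lower bounds

### A. Realizing a nominal gain as an optimal gain

**Lemma 2.** Let $Z\succ0$, and let $S$ satisfy $S^\top\hat{\mathcal R}(Z)S=Z$. Then $(S\hat A,S\hat B)$ is stabilizable, its DARE solution is $\hat{\mathcal R}(Z)$, and its LQR gain is $\hat{\mathcal K}(Z)$.

If $Z-\hat{\mathcal R}(Z)$ is of order $\varepsilon_{\rm m}$, then $S-I$ can be taken of the same order. The nominal gain is then exactly optimal for a system close to the model, with the same $Q$ and $R$. This supplies the systems for the lower bound.

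### B. Lower bound for all linear controllers

**Theorem 2.** Let Assumption 1 hold. There is a stabilizable system $(A',B')$, with DARE solution $P'$, such that $(A',B',P')\in\mathcal S$ and every linear controller satisfies

$$
\max\{g,g'\}\ge\Phi/5000.
$$

Here $g'$ is the gap of the controller on $(A',B')$, with the same $Q,R,W_\star$. Moreover, the LQR gain $K'$ of $(A',B')$ satisfies $g(K')\ge\Phi/1100$.

A design rule that receives $(A',B',P')$ cannot tell whether this triple describes (2) with admissible errors or describes $(A',B')$ with no error. In one of the two cases, its gap is at least $\Phi/5000$. Some second system has to appear in such a statement, since the rule that always returns $K_\star$ is perfect on (2). Theorems 1 and 2 solve Problem 1 in this sense.

For nominal designs, no second system is needed. Call a rule *consistent* if it returns the LQR gain of the model whenever $P$ solves the DARE of the model. This includes (4) with any $\mu$, even if $\mu$ depends on the data and on the true system.

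**Corollary 1.** Under Assumption 1, every consistent rule has worst-case gap at least $\Phi/1100$ over $\mathcal S$.

### C. Lower bound for every single horizon

Let $h\ge2$ be an integer, $\delta=h^{-2}$, $\varepsilon_{\rm m}\le10^{-3}h^{-4}$, and $\varepsilon_{\rm p}=h\varepsilon_{\rm m}$. For $\varrho\in\{-\sqrt{1-\delta^2},\,1/2\}$, consider

$$
A_\star=\begin{bmatrix}1&0\\0&\varrho\end{bmatrix},\quad B_\star=\begin{bmatrix}1\\0\end{bmatrix},\quad Q=\begin{bmatrix}\delta&0\\0&1-\varrho^2\end{bmatrix},\quad R=\frac{1-\delta}{\delta},\quad W_\star=\begin{bmatrix}1&0\\0&\frac{1-\varrho^2}{\delta^2}\end{bmatrix}. \tag{11}
$$

Here $P_\star=I$. We take $\nu(x,u)=\|x\|+|u|$, so that (7) is exactly the spectral-norm error model of [1]. The following triple is admissible:

$$
(\hat A,\hat B)=\sqrt{1+\varepsilon_{\rm m}}\,(A_\star,B_\star),\qquad P=\begin{bmatrix}1&\varepsilon_{\rm p}\\\varepsilon_{\rm p}&1\end{bmatrix}. \tag{12}
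$$

**Theorem 3.** Both systems in (11) satisfy (6), Assumption 1, and the error condition of Proposition 1. For both, $\Phi\le16\varepsilon_{\rm p}^2$.

(a) If $\varrho=-\sqrt{1-\delta^2}$, then $W_\star=I$, and the triple (12) gives
$$g(K_N)\ge h^2\varepsilon_{\rm p}^2/16\ge h^2\Phi/256\qquad\text{for every }N\in\{1,2,\dots,\infty\}.$$

(b) If $\varrho=1/2$, the same lower bound holds for $N=1$ and $N=\infty$, while $g(K_h)\le722\Phi$ for all triples in $\mathcal S$.

By Proposition 1(c), the order $h^2$ is the largest possible loss of the best single horizon when the errors are small.

In part (a), the terminal error changes sign at each Riccati step and needs about $h^2$ steps to decay. Over so many steps, the modeling error grows to about $h^2\varepsilon_{\rm m}=h\varepsilon_{\rm p}$. Averaging cancels the alternating error within about $h$ steps, before this growth has occurred.

## V. Extensions to constrained nonlinear systems

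Let the state lie in a Borel space, and let the input lie in a nonempty compact set $U(x)\subset\mathbb R^m$ with Borel graph. A system is a pair $(l,p)$ of a bounded Borel stage cost and a Borel transition kernel. Costs are discounted by $\alpha\in(0,1)$. Write $pV(x,u)$ for the mean of $V$ at the next state. Let $V_\star$, $Q_\star=l+\alpha pV_\star$, and $\pi_\star$ be the optimal value function, state-input value function, and policy.

For a function $\varphi(x,u)$, let $\|\varphi\|_{\rm L}$ be the larger of $\sup|\varphi|$ and the Lipschitz constant of $\varphi$ in $u$, taken uniformly in $x$.

**Assumption 2.** We have $\|l\|_{\rm L}<\infty$, and $\|pV\|_{\rm L}\le\|V\|_\infty$ for all bounded Borel $V$. For some $\gamma>0$,
$$Q_\star(x,u)-V_\star(x)\ge\gamma\|u-\pi_\star(x)\|^2\qquad\text{for all }x\text{ and }u\in U(x).$$

The condition on $p$ holds, after rescaling $u$, for $x_{t+1}=f(x_t,u_t)+w_t$ with nondegenerate Gaussian noise and $f$ uniformly Lipschitz in $u$. The input constraints may be active.

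Fix $\bar V\ge\|V_\star\|_\infty+2\varepsilon_{\rm p}$. Call Borel data $(\hat l,\hat p,\widehat V)$ *$(\varepsilon_{\rm m},\varepsilon_{\rm p})$-accurate* for $(l,p)$ if

$$
\|\hat l-l+\alpha(\hat p-p)V\|_{\rm L}\le\varepsilon_{\rm m}\quad\text{whenever }\|V\|_\infty\le\bar V,\qquad\|\widehat V-V_\star\|_\infty\le\varepsilon_{\rm p}.
$$

With $\lambda$ as in (8), the averaged policy $\pi_{\rm av}$ minimizes $\hat l+\alpha\hat pV$ over $U(x)$, where $V$ is the bounded solution of

$$
V=(1-\lambda)\widehat V+\lambda\min_u(\hat l+\alpha\hat pV). \tag{13}
$$

Let $g_l(\pi,x)$ be the discounted cost of $\pi$ from $x$ on $(l,p)$, minus the optimal cost.

**Theorem 4.** Let Assumption 2 hold, let the data be $(\varepsilon_{\rm m},\varepsilon_{\rm p})$-accurate for $(l,p)$, and let

$$
\min\Big\{\varepsilon_{\rm p},\frac{\varepsilon_{\rm m}}{1-\alpha}\Big\}\le\frac{\gamma(1-\alpha)}9.
$$

Then the same data are $(11\varepsilon_{\rm m},8\varepsilon_{\rm p})$-accurate for a system $(l',p)$ such that

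$$
g_l(\pi_{\rm av},x)+g_{l'}(\pi_{\rm av},x)\le g_l(\pi,x)+g_{l'}(\pi,x)
$$

for every $x$ and every causal, possibly randomized policy $\pi$ that observes the states and inputs.

Hence the gap of $\pi_{\rm av}$ is at most twice the minimax gap over all systems that fit the data at the enlarged error levels. This is weaker than the LQ result in three respects: the error levels are enlarged, the second system has a different and unobserved stage cost, and that system need not satisfy the growth condition.

## VI. Applications in learning-based control

We return to the LQ setting.

### A. Offline identification and control

Identification often provides a bound on the modeling error, while the accuracy of a learned terminal cost is unknown. The mean horizon can then be found by a stopping rule. For $j=1,2,4,\dots$, let $Z_j$ solve (5) with $1-1/j$ in place of $\lambda$. Stop at the first $j$ for which

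$$
\|Z_j^{-1/2}\hat{\mathcal R}(Z_j)Z_j^{-1/2}-I\|\le8\varepsilon_{\rm m}. \tag{14}
$$

**Proposition 2.** Suppose that the data lie in $\mathcal S(\varepsilon_{\rm m},\varepsilon_{\rm p})$ for some $\varepsilon_{\rm p}\in[\varepsilon_{\rm m},1/100]$ that satisfies Assumption 1(a). Then the rule stops at some $j<2h$, and $g(\hat{\mathcal K}(Z_j))\le1250\Phi$.

The rule does not use $\varepsilon_{\rm p}$, so the bound holds for all such $\varepsilon_{\rm p}$ at once.

### B. Online learning control

An adaptive controller can eventually improve the model from its own data. The next result gives time windows on which it gains at most a constant factor. Let $x_0=0$, and define

$$
{\rm Regret}(T)=\mathbb E\sum_{t<T}\|u_t+K_\star x_t\|_{H_\star}^2=\mathbb E\Big[\sum_{t<T}l(x_t,u_t)+\|x_T\|_{P_\star}^2\Big]-TJ_\star.
$$

The regret on $(A',B')$ is defined in the same way, using the LQR of that system.

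**Proposition 3.** Let Assumption 1 hold, let the noise be Gaussian, and let

$$
2\big\lceil\beta^{-1}\ln(2\kappa/\beta)\big\rceil\le T\le\frac{\beta}{6000\,n\kappa\,\varepsilon_{\rm m}^2}.
$$

Then every causal controller, possibly nonlinear, adaptive, or randomized, has regret at least $10^{-7}T\Phi$ on one of the two systems of Theorem 2. On (2), the gain $K_{\rm av}$ has regret at most $72T\Phi$ for all data in $\mathcal S$.

## VII. Conclusions

For small relative modeling errors and $\varepsilon_{\rm p}\ge\varepsilon_{\rm m}$, the gap achievable from an inexact model and an inexact terminal matrix is (9), up to absolute constants and for each system. A nominal controller attains it if its horizon is averaged with mean $\varepsilon_{\rm p}/\varepsilon_{\rm m}$. In general, no single horizon does.

The constants are large and have not been optimized. We give no matching lower bound for $\varepsilon_{\rm p}<\varepsilon_{\rm m}$ or outside Assumption 1. It also remains open whether Theorem 4 holds with a known stage cost.

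## Appendix I. Technical tools

Write $\varepsilon=\varepsilon_{\rm m}$. We use three standard facts.

- **(F1)** A DARE with positive-definite weights has a positive-semidefinite solution if and only if the system is stabilizable. That solution is then unique, gives the optimal cost and gain, and is the limit of the Riccati iteration from any positive-semidefinite matrix [22].
- **(F2)** The gap of a stabilizing linear controller is the stationary mean of $\|v_t\|^2$. This follows by averaging (3).
- **(F3)** If $U,V\succeq cI\succ0$, then $\|U^{1/2}-V^{1/2}\|\le\|U-V\|/(2\sqrt c)$ [23].

By (3), the stage cost is $\|z\|^2-\|Fz\|^2$, and it is at least $\beta\|\xi\|^2$. This and (8) give

$$
F^\top F\preceq{\rm diag}\big((1-\beta)I,\,I\big),\qquad1-\lambda(1-\beta)\ge1/\tau. \tag{15}
$$

The set $\mathcal D$ is compact, convex, and symmetric. By (6), it contains $F$, and its elements have norm at most $2$. Moreover, $U\Delta\in\|U\|\mathcal D$ for every $\Delta\in\mathcal D$ and $U\in\mathbb R^{n\times n}$.

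Let $G(\zeta)=(\zeta I-L)^{-1}$. The $\mathcal H_2$ norm of $MGW^{1/2}$ is $\|M\|_\Sigma$.

**Lemma 3.** (a) On $|\zeta|=1$, $\|G\|\le2/\beta$ and $\|GB\|\le\beta^{-1/2}$.

(b) $\|\mathcal T(M)\|_\Sigma\le\beta^{-1/2}\|M\|_\Sigma$ for every $M\in\mathbb S^n$.

(c) If $\theta=\|D\|/\sqrt\beta<1$, then $v=-D\xi$ is stabilizing, and its gap satisfies
$$\frac{\|D\|_\Sigma}{1+\theta}\le\sqrt g\le\frac{\|D\|_\Sigma}{1-\theta}.$$

*Proof.* (a) The first bound follows from $\|L\|\le\sqrt{1-\beta}\le1-\beta/2$. If $\xi=GBv$, then $\zeta\xi=L\xi+Bv$, so (15) gives $\beta\|\xi\|^2\le\|v\|^2$.

(b) Let $w$ be a column of $W^{1/2}$, and put $y_t=ML^{t+1}w$ for $t\ge0$. Then
$$\mathcal T(M)L^tw=\sum_{k\ge0}\lambda^k(L^kB)^\top y_{t+k}.$$
The right side applies to $y$ the adjoint of the causal convolution with symbol $(I-\lambda\zeta L)^{-1}B$. By (a) and the maximum principle, this symbol has norm at most $\beta^{-1/2}$ on the unit circle. Sum the squared norms over $t$ and over the columns $w$.

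(c) By (15), $\|L-BD\|^2\le1-\beta+\|D\|^2<1$. The closed-loop map from the noise to $v$ is $-(I+DGB)^{-1}DG$, and $\|DGB\|\le\theta$. Apply (F2). ∎

Next, fix a model $F+\varepsilon\Delta$ with $\Delta\in\mathcal D$. Represent a value matrix as $Z=P_\star^{1/2}(I+X)P_\star^{1/2}$, and let $E$ be the matrix $X$ that represents $P$. The stage cost plus the predicted next value is the quadratic form in $z$ with matrix

$$
\Gamma=I+F^\top XF+\Xi,\qquad\Xi=\Xi(X)=\varepsilon\Delta^\top(I+X)F+\varepsilon F^\top(I+X)\Delta+\varepsilon^2\Delta^\top(I+X)\Delta.
$$

Partition these matrices according to $(\xi,v)$. The gain $\hat{\mathcal K}(Z)$ corresponds to $v=-D\xi$, and $\hat{\mathcal R}(Z)$ is represented by $Y=Y(X)$, where

$$
H=I+B^\top XB+\Xi_{22},\qquad HD=B^\top XL+\Xi_{21},\qquad Y=\mathcal LX+\Xi_{11}-D^\top HD. \tag{16}
$$

**Lemma 4.** Let $\varepsilon\le10^{-3}$ and $\|X\|\le1/5$.

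(a) $\|\Xi\|\le\frac52\varepsilon\|\Delta\|\le5\varepsilon$ and $\|Y\|\le(1-\beta)\|X\|+\|\Xi\|$. Also, $\|H-I\|$ and $\|HD\|$ are at most $\|X\|+\|\Xi\|$.

(b) If $\eta=(\|X\|+\|\Xi\|)/\sqrt\beta\le1/10$, then $\theta=\|D\|/\sqrt\beta\le\eta/(1-\eta)$, and

$$
\big\|HD-\mathcal T(X-\lambda Y+\lambda\Xi_{11})-\Xi_{21}\big\|_\Sigma\le\theta\,\|HD\|_\Sigma. \tag{17}
$$

*Proof.* The bounds on $\Xi$, $H$, and $HD$ follow from $\|F\|\le1$. Put $r=(1-\beta)\|X\|+\|\Xi\|$. By (15), $\Gamma_{11}\preceq(1+r)I$ and $\Gamma\succeq{\rm diag}((1-r)I,0)$. Since $\xi^\top(I+Y)\xi=\min_vz^\top\Gamma z$, we obtain $\|Y\|\le r$.

In (b), the bound on $\theta$ follows from (a). By (16),
$$X-\lambda\mathcal LX=X-\lambda Y+\lambda\Xi_{11}-\lambda D^\top HD.$$
Since $\mathcal T(X-\lambda\mathcal LX)=B^\top XL$, the matrix on the left of (17) equals $-\lambda\mathcal T(D^\top HD)$. Lemma 3(b) bounds its norm by $\beta^{-1/2}\|D\|\,\|HD\|_\Sigma$. ∎

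## Appendix II. Proofs of the main results

### A. Proof of Lemma 1

The hypotheses say that $\|X\|\le\sqrt\beta/11$ and $\|X-\lambda Y\|\le k\varepsilon$. Since $\tau\ge1$, we have $\eta\le1/11+0.005<1/10$ and $\theta\le1/9$. Moreover,

$$
\Xi_{21}=\varepsilon\big[\Delta_2^\top(I+X)L+B^\top(I+X)\Delta_1\big]+\varepsilon^2\Delta_2^\top(I+X)\Delta_1.
$$

Apply the definition of $a$ to $(I+X)\Delta$, and that of $b$ to $(I+X)^{1/2}\Delta$. This gives $\|\Xi_{21}\|_\Sigma\le\|I+X\|(\varepsilon a+\varepsilon^2b)$.

The argument of $\mathcal T$ in (17) is symmetric and has norm at most $(k+5)\varepsilon$. Hence $(1-\theta)\|HD\|_\Sigma\le(k+5)\sqrt\Phi$. By Lemma 3(c),

$$
\sqrt g\le\frac{(k+5)\sqrt\Phi}{(1-\theta)^2(1-\eta)}\le\frac{45}{32}(k+5)\sqrt\Phi,
$$

and $(45/32)^2<2$. ∎

### B. Proof of Theorem 1

Equation (5) reads $X=E/h+\lambda Y(X)$, where $\|E/h\|\le\varepsilon$. On the ball $\|X\|\le r=6\tau\varepsilon$, the right side is continuous. By Lemma 4(a) and (15), its norm is at most $6\varepsilon+\lambda(1-\beta)r\le r$.

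Brouwer's theorem gives a solution with $\|X\|\le0.006\sqrt\beta$. Uniqueness follows from (F1) if $\lambda>0$, and is trivial if $\lambda=0$. Lemma 1 with $k=1$ completes the proof.

For Remark 2, let $h\ge1/\beta$. The same argument gives a solution of $X=Y(X)$ with $\|X\|\le5\varepsilon/\beta=5\tau\varepsilon$. Then $\|X-\lambda Y\|=\|X\|/h\le5\varepsilon$, and Lemma 1 applies with $k=5$. ∎

### C. Proof of Proposition 1

The hypothesis implies Assumption 1(a) and $h^3\varepsilon\le10^{-3}$. Let $\bar N$ be the largest point in the support of $\mu$, and put $\bar\mu_j=\sum_{N\ge j}\mu_N$. Dynamic programming for (4) gives

$$
X_{\bar N}=E,\qquad\bar\mu_jX_j=\mu_jE+\bar\mu_{j+1}Y(X_{j+1}),
$$

and the applied gain is the one associated with $X_1$. By backward induction, $\|X_j\|\le h\varepsilon+5(\bar N-j)\varepsilon$. Thus $\|X_j\|+5\varepsilon$ and $\|Y(X_j)\|$ are at most $6h\varepsilon\le0.006\sqrt\beta$.

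Put $M=\Xi_{11}(0)$, and write $Y(X_j)=\mathcal LX_j+M+\rho_j$. We have $\|M\|\le5\varepsilon$ and $\|\Xi(X)-\Xi(0)\|\le5\varepsilon\|X\|$. By (16) and Lemma 4(a),
$$\|\rho_j\|\le30h\varepsilon^2+37h^2\varepsilon^2\le0.07\varepsilon/h.$$
Since $\mathcal L$ has norm at most one, unrolling the recursion gives

$$
X_1=\sum_N\mu_N\Big(\mathcal L^{N-1}E+\sum_{i=0}^{N-2}\mathcal L^iM\Big)+\rho,\qquad\|\rho\|\le0.07\varepsilon.
$$

Therefore

$$
X_1-Y(X_1)=\sum_N\mu_N(\mathcal L^{N-1}-\mathcal L^N)E-\sum_N\mu_N\mathcal L^{N-1}M+\rho-\mathcal L\rho-\rho_1
$$

has norm at most $(h\omega_\mu+6)\varepsilon$. Adding $Y(X_1)/h$ shows that Lemma 1 applies with $k=h\omega_\mu+12$.

For uniform weights, the sum defining $\omega_\mu$ telescopes, so $\omega_\mu\le2/h$. In case (b),
$$\omega_\mu\le2\|L^{h-1}-L^h\|\le2\max_{0\le t\le1}t^{h-1}(1-t)\le2/h.$$
Finally, $\omega_\mu\le2$ always holds, which gives (c). ∎

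### D. Proof of Lemma 2

For all $x$ and $u$,
$$l(x,u)+\|S\hat Ax+S\hat Bu\|_{\hat{\mathcal R}(Z)}^2=l(x,u)+\|\hat Ax+\hat Bu\|_Z^2.$$
The minimum over $u$ is $\|x\|_{\hat{\mathcal R}(Z)}^2$, attained at $u=-\hat{\mathcal K}(Z)x$. Thus $\hat{\mathcal R}(Z)$ solves the DARE of $(S\hat A,S\hat B)$, and (F1) applies. ∎

### E. Proofs of Theorem 2 and Corollary 1

*Step 1: Construction of the second system.* Consider a model $F+\varepsilon\Delta$ and a matrix $X$ with $\|X\|,\|Y\|\le1/6$. Set

$$
S=(I+Y)^{-1/2}(I+X)^{1/2},\qquad F'=S(F+\varepsilon\Delta).
$$

By (F3), $\|S-I\|\le0.6\|X-Y\|$. Apply Lemma 2 in normalized coordinates. The system $F'$ has value matrix $I+Y$, optimal feedback $v=-D\xi$, and input Hessian $H$, all given by (16). Also,
$$F'-F=(S-I)F+\varepsilon S\Delta.$$
We use this construction in two ways.

First, take $\Delta=0$, and let $M$ attain the maximum in $s$. Since $\Xi=0$, Brouwer's theorem gives a solution of $X=\varepsilon M/2+\lambda Y(X)$ with $\|X\|,\|Y\|\le\tau\varepsilon/2$. Then
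$$\|X-Y\|=\|\varepsilon M/2-Y/h\|\le\varepsilon,$$
so $F'-F\in\varepsilon\mathcal D$. Here $\eta\le10^{-3}$, and (17) gives $\|D\|_\Sigma\ge0.99\,\varepsilon s/2$.

Second, take $X=0$ and $\Delta=\pm\Delta^\circ/5$ with $\Delta^\circ\in\mathcal D$. Then $\|\Xi\|,\|Y\|\le\varepsilon$, and
$$F'-F\in(0.6+\|S\|/5)\,\varepsilon\mathcal D\subseteq\varepsilon\mathcal D.$$
By (16),

$$
HD=\pm\frac\varepsilon5\big(\Delta_2^{\circ\top}L+B^\top\Delta_1^\circ\big)+\frac{\varepsilon^2}{25}\Delta_2^{\circ\top}\Delta_1^\circ.
$$

For one of the two signs, the norm of this sum is at least the norm of each summand. Suitable choices of $\Delta^\circ$ therefore give $\|D\|_\Sigma\ge0.99\,\varepsilon a/5$ and $\|D\|_\Sigma\ge0.99\,\varepsilon^2b/25$, respectively.

In all three cases $\|Y\|\le\varepsilon_{\rm p}$, so the corresponding triple $(A',B',P')$ lies in $\mathcal S$. In all three, $\eta\le10^{-3}$. Select the case with the largest $\|D\|_\Sigma$. Since $2+5+25=32$ and $0.99/32>1/33$,

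$$
\|D\|_\Sigma\ge\frac{\sqrt\Phi}{33},\qquad\|D\|\le0.002\sqrt\beta,\qquad H\succeq0.999I,\qquad\|F'-F\|\le2\varepsilon. \tag{18}
$$

Lemma 3(c) now gives $g(K')\ge\Phi/1100$. A consistent rule returns $K'$ on $(A',B',P')$, which proves Corollary 1.

*Step 2: An identity for the two closed loops.* Scaling $W$ scales $g$, $g'$, and $\Phi$ equally, so assume $I\preceq W\preceq\kappa I$. Consider a linear controller that stabilizes both systems, since otherwise there is nothing to prove. Write it as $v=\mathbf C(\zeta)\xi$, and put $F'-F=[\Lambda_1\ \ \Lambda_2]$. Define

$$
\Psi=(\zeta I-L-B\mathbf C)^{-1},\qquad\Psi'=(\Psi^{-1}-\Lambda_1-\Lambda_2\mathbf C)^{-1},
$$

$$
U=\mathbf C\Psi W^{1/2},\qquad U'=(\mathbf C+D)\Psi'W^{1/2}.
$$

By (F2) for each system, $g=\|U\|_{\mathcal H_2}^2$ and $g'=\|H^{1/2}U'\|_{\mathcal H_2}^2$. We have

$$
\Psi W^{1/2}=GW^{1/2}+GBU,\qquad U+D\Psi W^{1/2}=U'W^{-1/2}\big(W^{1/2}-\Lambda_1\Psi W^{1/2}-\Lambda_2U\big).
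$$

With $\Theta=W^{-1/2}(\Lambda_1GB+\Lambda_2)$, these identities yield

$$
DGW^{1/2}=U'\big(I-W^{-1/2}\Lambda_1GW^{1/2}-\Theta U\big)-(I+DGB)U. \tag{19}
$$

*Step 3: The product term.* No $\mathcal H_\infty$ bound on $U$ is available, so we split its singular values. Fix $|\zeta|=1$ and put $\sigma=\sqrt\beta/(30\varepsilon)$. Lemma 3(a), (18), and Assumption 1(b) give

$$
\|W^{-1/2}\Lambda_1GW^{1/2}\|\le0.004,\qquad\|\Theta\|\le\frac{3\varepsilon}{\sqrt\beta}=\frac{0.1}\sigma,
$$

$$
\|DGB\|\le0.002,\qquad\|DGW^{1/2}\|\le0.004\sqrt{\kappa/\beta}\le0.001\sigma.
$$

Let $\Pi$ be the orthogonal projector onto the right singular vectors of $U$ with singular values above $\sigma$. Its rank is at most $\|U\|_{\rm F}^2/\sigma^2$, so
$$\|DGW^{1/2}\Pi\|_{\rm F}\le0.001\|U\|_{\rm F}.$$
Since $\|U(I-\Pi)\|\le\sigma$, multiplying (19) on the right by $I-\Pi$ gives
$$\|DGW^{1/2}(I-\Pi)\|_{\rm F}\le1.104\|U'\|_{\rm F}+1.002\|U\|_{\rm F}.$$

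Add these two bounds and take the $L^2$ norm over the unit circle:

$$
\|D\|_\Sigma\le1.003\sqrt g+1.105\sqrt{g'}.
$$

With (18), this gives $\max\{g,g'\}\ge\Phi/(33\cdot2.11)^2\ge\Phi/5000$. ∎

### F. Proof of Theorem 3

Substitution in the DARE gives $P_\star=I$, $H_\star=1/\delta$, and $K_\star=[\delta\ \ 0]$. Hence

$$
L={\rm diag}(1-\delta,\varrho),\qquad B=\begin{bmatrix}\sqrt\delta\\0\end{bmatrix},\qquad\Sigma={\rm diag}\Big(\frac1{\delta(2-\delta)},\frac1{\delta^2}\Big).
$$

In case (a), $\beta=h^{-4}$ and $\kappa=1$. In case (b), $\beta=h^{-2}$ and $\kappa\le h^4$. The error conditions follow from $\varepsilon\le10^{-3}h^{-4}$. Condition (6) follows from $\|A_\star\|=\|B_\star\|=1$ and
$$\nu\le(1+\delta)\|\xi\|+\sqrt\delta\,|v|\le2\|z\|.$$

*Bound on $\Phi$.* The last display gives $\|\Delta_1\|\le5/4$ and $\|\Delta_2\|\le1/h$ on $\mathcal D$. Since $\|\Sigma\|=h^4$ and $m=1$, we obtain $a\le9h/4$ and $b\le5h/4$. Moreover,

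$$
\mathcal T(M)=\sqrt\delta\begin{bmatrix}\dfrac{(1-\delta)M_{11}}{1-\lambda(1-\delta)^2}&\dfrac{\varrho M_{12}}{1-\lambda\varrho(1-\delta)}\end{bmatrix}.
$$

For $\|M\|\le1$, the two fractions have modulus at most $h$ and $1$, respectively. Thus $s^2\le2h^2$, and $\sqrt\Phi\le4h\varepsilon=4\varepsilon_{\rm p}$.

*The gains $K_N$.* For the data (12), let $[1+e_j\ \ c_j]$ be the first row of $(1+\varepsilon)\hat{\mathcal R}^{(j)}(P)$. Then $e_0=\varepsilon$, $c_0=(1+\varepsilon)\varepsilon_{\rm p}$, and

$$
e_{j+1}=\varepsilon+f_j(1-\delta)^2e_j,\qquad c_{j+1}=f_j\varrho(1-\delta)c_j,\qquad f_j=\frac{1+\varepsilon}{1+\delta e_j}.
$$

Since $(1+\varepsilon)(1-\delta)\le1$, induction gives $0<e_j\le\varepsilon/\delta$, $1\le f_j\le1+\varepsilon$, and $|c_j|\le c_0$. Put $\vartheta=(1-\delta)^{2N}$. Using $f_j\ge1$ and $\varepsilon/\delta=h\varepsilon_{\rm p}$, we find

$$
e_{N-1}\ge\tfrac12h\varepsilon_{\rm p}(1-\vartheta),\qquad|\varrho c_{N-1}|\ge\varepsilon_{\rm p}|\varrho|^N(1-\delta)^{N-1}.
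$$

In normalized coordinates, $K_N$ corresponds to
$$D=\frac{\sqrt\delta}{1+\delta e_{N-1}}\begin{bmatrix}(1-\delta)e_{N-1}&\varrho c_{N-1}\end{bmatrix}.$$
Hence $\|D\|\le2h\varepsilon\le10^{-3}\sqrt\beta$. Since $(1-\delta)^2/(2-\delta)\ge9/32$, Lemma 3(c) gives

$$
g(K_N)\ge0.99\,h^2\varepsilon_{\rm p}^2\Big[\frac9{128}(1-\vartheta)^2+\varrho^{2N}(1-\delta)^{2N-2}\Big].
$$

The model is stabilizable because $(1+\varepsilon)\varrho^2<1$. By (F1), the estimates pass to the limit $N=\infty$.

In case (a), $|\varrho|\ge1-\delta$, so the bracket is at least $\frac9{128}(1-\vartheta)^2+\vartheta^2\ge\frac9{137}$. In case (b), it is at least $\frac14$ for $N=1$ and equals $\frac9{128}$ for $N=\infty$. Since $0.99\cdot\frac9{137}>\frac1{16}$, the lower bounds follow. The upper bound in (b) is Proposition 1(b). ∎

### G. Proof of Theorem 4

All functions minimized below are bounded, Borel, and continuous in $u$ on compact sets. Measurable minimizers therefore exist, and the usual verification theorem for discounted problems applies [24]. In this proof, let $\tau=\min\{h,1/(1-\alpha)\}$, so that $1-\lambda\alpha\ge1/\tau$.

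The right side of (13) is a contraction. It preserves the ball of radius $r=2\tau\varepsilon$ around $V_\star$, because $\varepsilon+\lambda(\alpha r+\varepsilon)\le r$. Hence $\|V-V_\star\|_\infty\le2\tau\varepsilon$. Define

$$
\widehat Q=\hat l+\alpha\hat pV,\qquad Y=\min_u\widehat Q,\qquad\varphi=\widehat Q-Q_\star.
$$

Then $\|\varphi\|_{\rm L}\le3\tau\varepsilon$ and $\|Y-V_\star\|_\infty\le3\tau\varepsilon$. By (13), $\|V-Y\|_\infty=\|\widehat V-Y\|_\infty/h\le4\varepsilon$. Thus

$$
d\triangleq\widehat Q-l-\alpha pY=\hat l-l+\alpha(\hat p-p)V+\alpha p(V-Y)
$$

satisfies $\|d\|_{\rm L}\le5\varepsilon$. By construction, $Y$ is the optimal value function of $(l+d,p)$, and $\pi_{\rm av}$ is optimal for that system.

Let $l'=l+2d$. The modeling error with respect to $(l',p)$ is at most $11\varepsilon$. For any policy, the costs under $l$ and $l'$ sum to twice the cost under $l+d$. This sum is minimized by $\pi_{\rm av}$, which proves the stated inequality.

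It remains to locate the optimal value function $V'$ of $(l',p)$. Put $\widetilde V=2Y-V_\star$. Then $l'+\alpha p\widetilde V=2\widehat Q-Q_\star$, which is at most $\widetilde V$ at $u=\pi_{\rm av}(x)$. Also, $Y(x)-V_\star(x)\le\varphi(x,\pi_\star(x))$. For any $u$, with $t=\|u-\pi_\star(x)\|$, it follows that

$$
2\widehat Q-Q_\star-\widetilde V=(Q_\star-V_\star)+2\varphi-2(Y-V_\star)\ge\gamma t^2-6\tau\varepsilon t\ge-\frac{9\tau^2\varepsilon^2}\gamma.
$$

By hypothesis, the Bellman residual of $\widetilde V$ for $(l',p)$ is therefore at most $(1-\alpha)\tau\varepsilon$ in modulus. Hence $\|V'-\widetilde V\|_\infty\le\tau\varepsilon$, and
$$\|V'-\widehat V\|_\infty\le\tau\varepsilon+6\tau\varepsilon+\varepsilon_{\rm p}\le8\varepsilon_{\rm p}.\qquad∎$$

### H. Proof of Proposition 2

For $j<2h$, the map $X\mapsto E/j+(1-1/j)Y(X)$ preserves the ball of radius $\varepsilon_{\rm p}+5(j-1)\varepsilon\le0.11$. Thus $Z_j$ exists and is unique, with $\|X\|\le0.11$ and $\|Y\|\le\varepsilon_{\rm p}+5j\varepsilon\le11\varepsilon_{\rm p}$.

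If $h\le j<2h$, then $\|X-Y\|=\|E-Y\|/j\le7\varepsilon$. The left side of (14) is then at most $7\varepsilon/0.89<8\varepsilon$. So the rule stops at some $j<2h$.

At that $j$, (14) gives $\|X-Y\|\le9\varepsilon$, and hence $\|X-\lambda Y\|\le20\varepsilon$. Lemma 4(a) and (15) then give $\|X\|\le25\tau\varepsilon<\sqrt\beta/11$. Apply Lemma 1 with $k=20$. ∎

### I. Proof of Proposition 3

Under a stabilizing static gain, the state covariance from $x_0=0$ never exceeds the stationary one. The upper bound therefore follows from Theorem 1.

For the lower bound, assume $\Phi>0$ and $I\preceq W\preceq\kappa I$, so that $I\preceq\Sigma\preceq(\kappa/\beta)I$. Take $F'$, $D$, and $H$ from (18). Norms of signals below are $\ell_2$ norms over $0\le t<T$. Let $\mathbb P$ and $\mathbb P'$ be the trajectory laws on the two systems. The first regret is $\mathbb E\|v\|^2$, and the second is at least $0.999\,\mathbb E'\|v+D\xi\|^2$.

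Under $\mathbb P$, write $\xi=\xi^w+GBv$, where $\xi^w$ is the response to the noise alone. The covariance of $\xi_t^w$ is $\Sigma-L^t\Sigma(L^t)^\top$. It is at least $\Sigma/2$ once $t\ge\beta^{-1}\ln(2\kappa/\beta)$. Hence
$$\Omega\triangleq\mathbb E\|D\xi^w\|^2\ge T\|D\|_\Sigma^2/4\ge T\Phi/4356.$$
It suffices to show that one of the regrets is at least $\Omega/1000$. Suppose that $\mathbb E\|v\|^2<\Omega/1000$.

The nonnegative Gaussian quadratic form $\|D\xi^w\|^2$ has second moment at most $3\Omega^2$. By the Paley–Zygmund inequality, it is at least $\Omega/2$ with probability at least $1/12$. By Markov's inequality, $\|v\|^2>0.024\Omega$ has probability at most $1/24$. Since $\|v+D\xi\|\ge\|D\xi^w\|-1.002\|v\|$, the event
$$\mathcal E=\{\|v+D\xi\|^2\ge\Omega/4\}$$
satisfies $\mathbb P(\mathcal E)\ge1/24$.

Note that $\Omega\le\beta T\operatorname{tr}\Sigma$. The chain rule for relative entropy gives

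$$
{\rm KL}(\mathbb P\,\|\,\mathbb P')\le2\varepsilon^2\,\mathbb E\|z\|^2\le2\varepsilon^2\Big[2T\operatorname{tr}\Sigma+\Big(1+\frac2\beta\Big)\mathbb E\|v\|^2\Big]\le5\varepsilon^2T\operatorname{tr}\Sigma\le\frac1{1200}.
$$

By Pinsker's inequality, $\mathbb P'(\mathcal E)\ge1/24-1/48=1/48$. The second regret is thus at least $0.999\,\Omega/192>\Omega/1000$. ∎
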